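# The Cost of Blind Quantum Emulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The universal quantum emulator of Marvian and Lloyd applies an unknown unitary by coherently erasing its input to a pure state and undoing the erasure on the output side. We determine what this principle costs when the erasure ends in a mixed state. If black-box erasers reset the system to the maximally mixed state on an unknown subspace of known dimension $r$, then $\Theta(r^{2/3})$ calls are necessary and sufficient in the worst case, at constant error. The lower bound holds once the Hilbert space and the eraser's ancilla have dimension above $r^8$. It follows that mixed samples with constant spectral gap on a $d$-dimensional subspace allow emulation with $O(d^{2/3}\log d)$ controlled translations, without any pure sample. For random mixed samples and one pure sample in a large Hilbert space, the optimal number is $\sqrt d$ up to logarithms. We also treat emulators that know the samples up to a common unitary. For every sample set, their optimal cost is, up to constants, the diameter of a matrix version of the Connes metric, and it is attained with zero error. For the same random samples this diameter is $O(\log d)$, so the lack of prior information has an exponential cost. All our bounds count calls, not copies or elementary gates.

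## I. INTRODUCTION

Erasing a quantum system moves its state into the eraser. If the system ends in a pure state, it can be detached and replaced by another system, into which a matching eraser, run backward, writes the information. If it ends in a mixed state, it remains entangled with the eraser, and the replacement fails.

The first situation is the basis of the universal quantum emulator [1]. That algorithm builds one eraser from sample inputs of an unknown unitary $U$ and a second from the sample outputs. It thereby applies $U$ on the $d$-dimensional span of the samples, with no prior information about them. The construction extends to arbitrary system–ancilla couplings, and to mixed samples provided that one of them is pure or nearly so. Its authors argue that the complexity cannot be improved drastically.

Here we ask how far this approach can be pushed, measuring cost by the number of calls to the couplings. We show that the pure state can be dispensed with. Erasers that end in a maximally mixed state of rank $r$ suffice, at a cost of $\Theta(r^{2/3})$ calls, and no algorithm does better in large Hilbert spaces. We also find the optimal cost of every instance when the emulator knows the mutual relations of the samples. We call such an emulator *informed*, and one without this information *blind*. The table summarizes the comparison at constant error and in large Hilbert spaces. Tildes hide logarithms.

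| Resource | Ref. [1] | Blind | Informed |
|---|---|---|---|
| Eraser of rank $r$ | $r=1$ only | $\Theta(r^{2/3})$ | $O(1)$ |
| Random mixed samples and one pure sample | $\Omega(d)$ erasing rounds | $\tilde\Theta(\sqrt d)$ | $O(\log d)$ |
| Random mixed samples alone | not covered | $\tilde\Omega(\sqrt d)$, $\tilde O(d^{2/3})$ | $O(\log d)$ |

The closest earlier results concern the swapping of two uncontrolled systems with identical unknown dynamics. Trillo, Dive and Navascués [2] and Procesi [3] construct swap polynomials for this task. These give heralded protocols whose success probability depends on the instance, with no general scaling law. Ref. [4] improves the conversion of copies into the reflections used in [1], which is complementary to the question studied here. Transfer of a state by relaxation to a pure fixed point appears in [5].

Our blind algorithm erases the input and output systems many times and keeps the records. It then exchanges initial segments of the two lists of records, in a superposition of all lengths. Each exchange swaps the two systems with amplitude $1/r$. With lists of length about $s$, these amplitudes add coherently while the failures are nearly orthogonal, which gives a total amplitude of order $\sqrt s/r$. Success can be tested on the last record alone, so amplification costs $s+r/\sqrt s$ calls in all. The exchanges are relatives of the cut-and-glue operators of [6], and the final balance resembles that of quantum collision finding [7].

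## II. PRELIMINARIES

### A. Couplings and queries

Let $\mathcal H_{\rm in}\subseteq\mathbb C^D$ have dimension $d\ge2$, and let $\mathcal H_{\rm out}=U\mathcal H_{\rm in}$. A *coupling* is a unitary $W^{\rm in}$ on $\mathbb C^D\otimes\mathcal P$ that acts as the identity on $\mathcal H_{\rm in}^\perp\otimes\mathcal P$. Here $\mathcal P$ is a finite-dimensional ancilla, called a *port*. As in the generalized algorithm of [1],
$$W^{\rm out}=(U\otimes I)\,W^{\rm in}\,(U^\dagger\otimes I).$$
A *query* is one use of $\mathcal O=I\oplus W\oplus W^\dagger$, with either superscript.

An emulator receives an input on $\mathcal H_{\rm in}$ and one *seed*, a state supported on $\mathcal H_{\rm out}$. In [1] the seed is a pure output sample. Between queries the emulator may apply any fixed operations. Its *error* is half the diamond distance between its channel and $U(\cdot)U^\dagger$, for inputs on $\mathcal H_{\rm in}$.

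Samples $\rho_1,\dots,\rho_K$ supported on $\mathcal H_{\rm in}$, together with times $t_k$, define the coupling
$$W=\sum_k A_k\otimes|k\rangle\langle k|,\qquad A_k=e^{-it_k\rho_k}. \tag{1}$$
For a pure sample and $t_k=\pi$, the translation $A_k$ is a reflection. A query can be assembled from $2K$ single controlled translations. It can be simulated to error $\delta$ with $O(t_k^2/\delta)$ copies of each $\rho_k$ [8].

The *gap* $\gamma$ of the samples is defined by letting $1-\gamma$ be the largest eigenvalue of
$$\mathcal D(Z)=\frac Z2+\frac1{4K}\sum_k\big(A_kZA_k^\dagger+A_k^\dagger ZA_k\big)$$
on traceless operators on $\mathcal H_{\rm in}$. All eigenvalues of $\mathcal D$ are nonnegative. The gap is positive exactly when the $A_k$ generate the full matrix algebra on $\mathcal H_{\rm in}$.

### B. Erasers

Fix a port state $|0\rangle$ and write $V\psi=W(\psi\otimes|0\rangle)=\sum_yV_y\psi\otimes|y\rangle$. We call $W$ an *eraser of rank $r$* if, for some projector $P$ of rank $r$,
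$$\sum_yV_y\rho V_y^\dagger=P/r\qquad\text{for every state $\rho$ on }\mathcal H_{\rm in}.$$
Comparing matrix elements gives $PV_y=V_y$ and
$$\sum_yV_y^\dagger\alpha\otimes V_y\beta=\frac1r\,\beta\otimes P\alpha . \tag{2}$$

**Notation:** Register $\mathsf a$ holds the input and register $\mathsf b$ holds the seed. Our algorithms touch $\mathsf a$ only through $W^{\rm in}$, and $\mathsf b$ only through $W^{\rm out}$. When analyzing them we may therefore identify $\mathcal H_{\rm out}$ with $\mathcal H=\mathcal H_{\rm in}$ by means of $U$ and drop the superscripts. The swap $S$ on $\mathcal H\otimes\mathcal H$ then stands for $\psi\otimes\chi\mapsto U^\dagger\chi\otimes U\psi$, so implementing $S$ emulates $U$ for every seed. Norms without a subscript are operator norms.

We write $J_t=\sum_{i<t}(i\ t)$ for the Jucys–Murphy element of the symmetric group $S_t$. Its eigenvalues in the representation with Young diagram $\lambda$ are contents (column minus row) of boxes of $\lambda$. Moreover [9],
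$$\sum_{\pi\in S_t}d^{\,{\rm cycles}(\pi)-t}\,\pi=\prod_{i\le t}(1+J_i/d). \tag{3}$$

## III. THE BLIND ALGORITHM

**Theorem 1.** *Fix $\epsilon>0$. There is an emulator that is told only $r$, makes $O(r^{2/3})$ queries, and has error at most $\epsilon$ for every eraser of rank $r$, every $U$ and every seed.*

The algorithm uses $2s$ ports and a counter $m\in\{1,\dots,s\}$. For a string $x=(x_1,\dots,x_m)$, put $V_x=V_{x_m}\cdots V_{x_1}$.

**(i)** Prepare the counter in uniform superposition. Erase $\mathsf a$ with the first $m$ ports in turn, and erase $\mathsf b$ with the remaining ones. With $O(s)$ queries this implements the isometry
$$E=\frac1{\sqrt s}\sum_m|m\rangle\otimes E_m,\qquad E_m(\psi\otimes\chi)=\sum_{|x|=m,\ |z|=2s-m}V_x\psi\otimes V_z\chi\otimes|x,z\rangle .$$

**(ii)** Let $C_{m'm}$ permute the ports by $|x,u,v\rangle\mapsto|u,x,v\rangle$, where $|x|=m$ and $|u|=m'$. Let $\Pi_m$ be the projector $VV^\dagger$ on $\mathsf a$ and port $m$. Define
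$$C=\sum_{m,m'=1}^s|m'\rangle\langle m|\otimes C_{m'm},\qquad \Pi=\sum_m|m\rangle\langle m|\otimes\Pi_m .$$
Alternate the reflection about $\Pi$ with a unitary $G$ built from $C$, as specified in Sec. III B.

**(iii)** Undo step (i).

The operator $C$ is Hermitian because $C_{mm'}=C_{m'm}^{-1}$. It acts only on the counter and the ports, so $G$ needs no queries. The reflection about $\Pi$ needs two queries, however large $s$ is: apply $W^\dagger$ to $\mathsf a$ and port $m$, reflect that port about $|0\rangle$, and apply $W$.

### A. How it works: Exchanging records

We have
$$C_{m'm}E_m(\psi\otimes\chi)=\sum_{x,u,v}V_x\psi\otimes V_vV_u\chi\otimes|u,x,v\rangle .$$
Write $u=(u',y)$ and apply $V^\dagger$ to $\mathsf a$ and the port holding $y$. By Eq. (2) and $PV_x=V_x$, the result is
$$\frac1r\sum_{x,u',v}V_{u'}\chi\otimes V_vV_x\psi\otimes|u',x,v\rangle .$$
Applying $V$ again gives $\Pi_{m'}C_{m'm}E_m=r^{-1}E_{m'}S$. The right side does not depend on $m$, so
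$$\Pi E=E,\qquad \Pi CE=\frac sr\,ES. \tag{4}$$

The norm of $C$ can be as large as $s$, and dividing by it would cancel the gain in Eq. (4). The next lemma shows that on the states we prepare, $C$ behaves as if its norm were $O(\sqrt s)$.

**Lemma 2.** *Let $k=\lceil8\sqrt s\rceil\le r$ and $p=\lfloor k/(2\log_2 2s)\rfloor$. Then $\|C^pE\|^2\le2k^{2p}$.*

**Proof.** By uniqueness of Stinespring dilations, up to an isometry on the port, $V$ acts as follows. It moves the content of the system into a *stored leg* of the port. It then prepares the system in a maximally entangled state of rank $r$ with a second leg of the port.

In the range of $E_m$, the stored legs of the first ports of the two lists hold $\psi$ and $\chi$. Call the other $2s-2$ stored legs, together with $\mathsf a$ and $\mathsf b$, the *sockets*. Each socket is maximally entangled with the second leg of the preceding port in its list. Hence, for any permutation $\pi$ of the sockets,
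$$E_m^\dagger\pi E_m=\tau(\pi)I,$$
where $\tau$ is the normalized trace on $(\mathbb C^r)^{\otimes2s}$. Note that $\tau(\pi)>0$.

The states $C_{m'm}E_m$ and $E_{m'}S$ differ only in which sockets are attached to the last ports of $x$ and $u$. Thus
$$C_{m'm}E_m=(\mathsf a\ j)\,E_{m'}S,$$
where $j$ is the socket of port $m+m'+1$, or $\mathsf b$ if $m+m'=2s$.

Give the sockets names that travel with their ports. The first ports of the two lists remain first ports, so the set of sockets never changes. Iterating,
$$C_{m_{2p}m_{2p-1}}\cdots C_{m_1m_0}E_{m_0}=(\mathsf a\ j_1)\cdots(\mathsf a\ j_{2p})\,E_{m_{2p}} .$$
For fixed $m_0$, the names $j_1,\dots,j_{2p}$ determine $m_1,\dots,m_{2p}$ one after another. Since $\tau$ is positive on permutations, we may enlarge the sum to all sequences of names. This gives
$$E^\dagger C^{2p}E\le\tau(J_{2s}^{2p})\,I .$$

Under $\tau$, the Young diagram is distributed as the Robinson–Schensted–Knuth shape of a uniformly random word of length $2s$ on $r$ letters. Its first row and first column have the lengths of the longest weakly increasing and the longest strictly decreasing subsequence (see [10]). By a union bound, each of these is at least $k$ with probability at most
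$$\binom{2s}{k}\binom{r+k-1}{k}r^{-k}\le\Big(\frac{4e^2s}{k^2}\Big)^k\le2^{-k}.$$
Outside these two events all contents have modulus below $k$. Therefore
$$\tau(J_{2s}^{2p})\le k^{2p}+2(2s)^{2p}2^{-k}\le k^{2p}+2\le2k^{2p}.\qquad∎$$

### B. Query count and error analysis

Take $s=\lceil r^{2/3}\rceil$ with $r$ large, and let $k,p$ be as in Lemma 2. Let $n$ be the smallest odd integer for which
$$\Lambda=\frac{s}{r\sin(\pi/2n)}\ge2k .$$
Then $n=O(r/\sqrt s)$. Obtain $\tilde C$ from $C$ by setting to zero all eigenvalues of modulus above $\Lambda$. By Lemma 2,
$$\Lambda^{-1}\|(C-\tilde C)E\|\le\Lambda^{-p}\|C^pE\|\le\eta:=\sqrt2\,2^{-p}.$$

Using one more qubit, let $G$ be a Hermitian unitary whose $|0\rangle\langle0|$ block is $\tilde C/\Lambda$. Include the state $|0\rangle$ of this qubit in $E$ and $\Pi$. Equation (4) becomes
$$\|\Pi G\Pi E-\sin(\pi/2n)\,ES\|\le\eta .$$

Step (ii) applies $Z^n$, where $Z=(2\Pi-I)G$. On the range of $\Pi$, the operator $\Pi Z^n\Pi$ equals $T_n(\Pi G\Pi)$, with $T_n$ the Chebyshev polynomial [11]. This polynomial is odd, is $n^2$-Lipschitz on $[-1,1]$, and satisfies $T_n(\sin(\pi/2n))=\pm1$. Treating the two eigenspaces of $S$ separately, we get
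$$\|\Pi Z^nE\mp ES\|\le2n^2\eta .$$
Both $Z^nE$ and $ES$ are isometries, and $\Pi ES=ES$. Hence
$$\|Z^nE\mp ES\|\le2n\sqrt\eta . \tag{5}$$

The right side decays faster than any power of $r$, because $p=\Omega(r^{1/3}/\log r)$. After step (iii) we have implemented $S$ to this accuracy with $O(s+n)=O(r^{2/3})$ queries.

For the finitely many $r$ not covered, take $s=1$. Then $\|C\|=1$, nothing is truncated, and the algorithm is exact with $O(r)$ queries. This proves Theorem 1. ∎

### C. Optimality

No other use of the erasers improves the exponent.

**Theorem 3.** *Let $r$ be sufficiently large, $d=r$, $D\ge r^8$ and $\dim\mathcal P>r^8$. Suppose an emulator has error at most $1/2$ for all erasers of rank $r$ and all $U$, when its seed is the reset state of the output eraser. Then it makes $\Omega(r^{2/3})$ queries.*

The proof, in Appendix A, allows arbitrary adaptive operations on all registers. It compares the experiment with an idealized one in which the input and output records can never be joined. After $t$ queries, one more query separates the two experiments by only $O(\sqrt t/r)$.

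### D. Example: Mixed samples

**Corollary 4.** *Fix $\epsilon>0$. Given only $d$ and a lower bound $\gamma>0$ on the gap, an emulator can reach error $\epsilon$ with $O(\gamma^{-1}d^{2/3}\log d)$ queries to the coupling (1). If $A_1$ is known to be a reflection about a pure state, $O(\gamma^{-1}\sqrt d\log d)$ queries suffice.*

**Proof.** One query, with the port in a suitable superposition, implements a dilation of $\mathcal D$. So $\ell$ queries implement a dilation $V$ of $\mathcal D^\ell$.

The unnormalized Choi matrix of $\mathcal D^\ell$ is within $d^2(1-\gamma)^\ell$, in trace norm, of that of the completely depolarizing channel. Pad the ports to total dimension at least $d^2$. Uhlmann's theorem then gives an exact eraser $V_0$ of rank $d$ with
$$\|V-V_0\|\le d(1-\gamma)^{\ell/2}.$$
Using $V$ in place of $V_0$ changes Eq. (5) by $O\big((s+n)\|V-V_0\|\big)$. Thus $\ell=O(\gamma^{-1}\log d)$ is enough.

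For a pure sample $\phi_1$, the map $(\langle\phi_1|\otimes I)V_0$ is $d^{-1/2}$ times an isometry. Oblivious amplitude amplification [12] turns $O(\sqrt d)$ uses of $V_0$ and $A_1$ into an eraser of rank one, to which Theorem 1 applies. ∎

For comparison, each erasing round of [1] applies a unital map to the part of the state not yet erased. For the maximally mixed input this part stays below $I/d$, so each round erases a weight of at most $1/d$. Hence $\Omega(d)$ rounds are needed, whatever the times $t_k$.

Now consider random samples. Let $K=\lceil c\ln d\rceil$ for a large constant $c$. Let $H_2,\dots,H_K$ be independent $d\times d$ matrices from the Gaussian unitary ensemble, with entries of variance $1/d$. Put
$$t_k=\mathrm{Tr}(3I+H_k),\qquad \rho_k=(3I+H_k)/t_k .$$
Let $A_1$ be the reflection about a Haar-random state $\phi_1$. Embed the samples into $\mathbb C^D$ by two independent Haar-random isometries, one for the input side and one for the output side.

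**Theorem 5.** *With probability $1-o(1)$ as $d\to\infty$, the $\rho_k$ are states and the gap is at least $1/10$, with or without the pure sample. For $D\ge d^8$, an emulator that has error at most $1/2$ on all instances in this event makes $\Omega(\sqrt{d/\log d})$ queries, even with the seed $\phi_1^{\rm out}$.*

This is proved in Appendix A. It shows that the second bound of Corollary 4 is tight up to logarithms at constant gap.

## IV. EMULATION WITH PRIOR INFORMATION

An *informed* emulator knows the restriction of $W$ to $\mathcal H\otimes\mathcal P$ up to a unitary on $\mathcal H$. For pure samples it is enough to know the Gram matrix. Ref. [1] uses such knowledge for two Fourier-conjugate bases. We now treat every coupling.

Let $\mathcal R\cong\mathbb C^d$ be a reference system. For a Hermitian operator $X$ on $\mathcal H\otimes\mathcal R$, define
$$L(X)=\|[W,X]\|,\qquad {\rm osc}(X)=\|X_{13}-X_{23}\| ,$$
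where the subscripts place $X$ on two factors of $\mathcal H\otimes\mathcal H\otimes\mathcal R$. For samples, $L(X)=\max_k\|[A_k,X]\|$. The *diameter* of the coupling is
$$\Delta=\sup\{{\rm osc}(X):L(X)\le1\}.$$
Without the reference, ${\rm osc}(X)$ would be the spread of the spectrum of $X$, and $\Delta$ would be the diameter of the state space in the Connes metric [13].

**Theorem 6.** *Let $W$ be a coupling with $\Delta<\infty$.*

*(a) An informed emulator implements $U$ exactly, for every seed, with at most $12\lceil64\Delta\rceil$ queries.*

*(b) An emulator with error at most $\epsilon<1/2$ for every $U$ makes at least $(\frac12-\epsilon)\Delta-\frac12$ queries. This holds even if it knows $W^{\rm in}$ and $\mathcal H_{\rm out}$. The seed may be the maximally mixed state on $\mathcal H_{\rm out}$, or a pure output sample whose reflection is one of the $A_k$.*

The proof is in Appendix B. Commutator seminorms have been used to bound complexity from below [14]. Part (a) supplies a converse for emulation. It uses the catalyst construction of Belovs and Yolcu [15], which gives an approximate algorithm, followed by a step that removes the error.

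**Proposition 7.** *The diameter satisfies the following bounds.*

1. *For an eraser of any rank, $\Delta\le2$.*
2. *For samples with gap $\gamma$, $\Delta\le2\lceil\gamma^{-1}\ln 2d\rceil$.*
3. *For reflections about pure samples,*
$$\tfrac12\sqrt{d+1}\le\Delta\le1+\frac{8\lceil\ln d\rceil}{\sqrt{1-\lambda_\perp}} .$$

*Here $\lambda_\perp$ is the parameter of [1]: the largest eigenvalue of $Z\mapsto\frac1{K-1}\sum_{k\ge2}P_\perp A_kP_\perp ZP_\perp A_kP_\perp$, where $P_\perp=I-|\phi_1\rangle\langle\phi_1|$ on $\mathcal H$.*

**The price of blindness:** By item 2, the random samples of Theorem 5 cost an informed emulator $O(\log d)$ queries. A blind emulator needs exponentially more.

**Pure samples:** The circuit of [1] uses $O(\log(d/\epsilon)/(1-\lambda_\perp))$ reflections. By item 3, knowledge of the Gram matrix and coherent control of the index $k$ give a quadratic saving in $1/(1-\lambda_\perp)$, with zero error. However, no set of pure samples gets below order $\sqrt d$ queries.

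## V. FUTURE DIRECTIONS

We have found the optimal query cost of blind emulation from erasers with a flat reset spectrum, and that of informed emulation from any coupling. Three questions remain open.

First, the hard erasers of Theorem 3 use a port that is more than a control register. For couplings of the form (1) without a pure sample, we prove only that the worst-case blind cost at constant gap lies between $\sqrt d$ and $d^{2/3}$, up to logarithms.

Second, Eq. (2) relies on the flat spectrum. We do not know which function of the spectrum replaces $r^{2/3}$ for a general reset state.

Third, the informed emulator may need many gates between queries. It would be useful to identify sample sets for which it has an efficient circuit.

# Supplementary Material

## Appendix A: Lower bounds for blind emulation

Let $\mathcal V=\mathbb C^d$, and let $\Omega=d^{-1/2}\sum_i|i\rangle|i\rangle\in\mathcal V\otimes\bar{\mathcal V}$. We call tensor factors $\mathcal V$ and $\bar{\mathcal V}$ *legs*. Given a random coupling $W$ on $\mathcal V\otimes\mathcal P$, take independent Haar-random isometries $F_{\rm in},F_{\rm out}:\mathcal V\to\mathbb C^D$ and set
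$$W^x=I+F_x(W-I)F_x^\dagger,\qquad x\in\{{\rm in},{\rm out}\}.$$
Thus $UF_{\rm in}=F_{\rm out}$.

We test a purified emulator as follows. Prepare $\Omega$, keep its $\bar{\mathcal V}$-leg as a *reference*, and give the other leg to the emulator through $F_{\rm in}$. At the end, apply $F_{\rm out}^\dagger$ to the output, and apply $\Omega^\dagger$ to the result and the reference. The squared norm of the final vector is the entanglement fidelity, which is at least one minus the error.

We regard all vectors as square-integrable functions of the random instance. Squared norms are then averages over instances.

### 1. Random isometries as memories

We record the randomness in a quantum memory, in the spirit of [16, 17]. A Haar-random isometry $F:\mathbb C^n\to\mathbb C^M$ is the polar part of a matrix $G$ with independent complex Gaussian entries of variance $1/M$. The $L^2$ space of these entries is a bosonic Fock space, in which $\sqrt M\,G_{yi}=a_{yi}^\dagger+b_{yi}$. Hence $G=\hat F+\hat B$, where
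$$\hat F=M^{-1/2}\sum_{y,i}|y\rangle\langle i|\,a^\dagger_{yi},\qquad \hat B=M^{-1/2}\sum_{y,i}|y\rangle\langle i|\,b_{yi}.$$
The operator $\hat F$ moves its input into a memory *cell* with a tag $y$, outputs the tag, and symmetrizes the cells.

**Lemma 8.** *Let $n\le d^2$, $M\ge d^8$ and $1\le t\le d$. On states with at most $t$ quanta, $\hat F$ and $\hat F^\dagger$ have norm at most $2$, while $F-\hat F$ and $F^\dagger-\hat F^\dagger$ have norm $O(\sqrt t/d)$.*

**Proof.** On states with $j$ quanta, $M(\hat F^\dagger\hat F-I)$ is a sum of at most $j$ swaps. Likewise, $M\hat B^\dagger\hat B$ is a sum of at most $j$ operators of norm $n$. This bounds $\hat F$ and $\hat F^\dagger$. It also shows that $\hat B$, $\hat B^\dagger$ and each entry of $G^\dagger G-I$ have norm $O(\sqrt{nt/M})$ on the states considered.

For every value of $G$ we have $\|F-G\|\le\|G^\dagger G-I\|_2$. So, for a unit vector $\Psi$,
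$$\|(F-G)\Psi\|^2\le\sum_{i,j}\|(G^\dagger G-I)_{ij}\Psi\|^2=O(n^3t/M)=O(t/d^2).$$
The same estimate holds for $F^\dagger-G^\dagger$. ∎

### 2. Formal matchings

After these replacements, our states lie in a direct sum of sectors $\mathcal K\otimes\mathcal V^{\otimes t}\otimes\bar{\mathcal V}^{\otimes t}$. The factor $\mathcal K$ contains the tags and all registers of the emulator.

Call an operator *neutral* if it is a linear combination of permutations of the $\mathcal V$-legs and of the $\bar{\mathcal V}$-legs, with coefficients that are operators between the spaces $\mathcal K$. The emulator's gates are neutral. So are $\hat F$ and $\hat F^\dagger$, whenever the domain of $F$ is a product of legs. The only other operations we need are the creation and removal of a pair, which we denote by $\Omega$ and $\Omega^\dagger$.

For $\pi\in S_t$, let $\Omega_\pi$ be the product of $t$ pairs, with the legs matched according to $\pi$. In the *ideal* experiment we replace these vectors by the orthonormal basis $|\pi\rangle$ of $\mathbb C[S_t]$. A neutral operator $O$ then acts by the same formula, and we call the result $O^\circ$. Pair creation becomes the inclusion $\iota:\mathbb C[S_t]\to\mathbb C[S_{t+1}]$. Pair removal becomes $\iota^\dagger$, which gives zero unless the two legs are matched to each other.

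**Lemma 9.** *For $t\le d$ there are isometries $\Phi_t:\mathbb C[S_t]\to\mathcal V^{\otimes t}\otimes\bar{\mathcal V}^{\otimes t}$ such that $O\Phi=\Phi O^\circ$ for every neutral $O$. For $t<d$ they satisfy*
$$\|\Omega\Phi_t-\Phi_{t+1}\iota\|\le\frac{\sqrt t}{d},\qquad\|\Omega^\dagger\Phi_{t+1}-\Phi_t\iota^\dagger\|\le\frac{\sqrt t}{d}.$$

**Proof.** Let $B_t|\pi\rangle=\Omega_\pi$. By Eq. (3), $B_t^\dagger B_t$ is multiplication by the central element $\Gamma_t=\prod_{i\le t}(1+J_i/d)$. This is positive definite for $t\le d$. Put $\Phi_t=B_t\Gamma_t^{-1/2}$.

Permutations of the two kinds of legs act on $\mathbb C[S_t]$ by left and right multiplication. Both commute with $\Gamma_t$, which proves the first claim.

From $\Omega B_t=B_{t+1}\iota$ we get
$$\Omega\Phi_t=\Phi_{t+1}(1+J_{t+1}/d)^{1/2}\,\iota .$$
Now $J_{t+1}^2$ equals $t$ plus a sum of 3-cycles that move $t+1$. Therefore $\iota^\dagger J_{t+1}^2\iota=tI$. Since $|\sqrt{1+x}-1|\le|x|$ for $x\ge-1$, the first inequality follows.

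The operator $\Omega^\dagger$ maps each matching vector to a multiple of a matching vector, hence into the range of $\Phi_t$. So $\Omega^\dagger\Phi_{t+1}=\Phi_t\iota^\dagger(1+J_{t+1}/d)^{1/2}$, and the second inequality follows in the same way. ∎

An experiment with $Q$ queries has $Q+2$ steps: the preparation, the queries with their adjacent gates, and the test. Each true step $O$ is a contraction. Ideal steps keep each memory symmetric in its cells, so $\Phi$ maps ideal states into Fock space.

Suppose that $\|O\Phi-\Phi O^\circ\|\le\eta$ for each step, on the states that occur. Then each ideal step has norm at most $1+\eta$ there. Telescoping gives
$$\|\text{true final vector}\|\le\|\text{ideal final vector}\|+(1+\eta)^{Q+2}-1. \tag{A1}$$

### 3. Erasers (Proof of Theorem 3)

Write $\mathcal P=\mathbb C|0\rangle\oplus\mathbb C^M$, and take a Haar-random isometry $F_{\rm p}:\bar{\mathcal V}\otimes\mathcal V\to\mathbb C^M$. Set
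$$V\psi=(I\otimes F_{\rm p})(\Omega\otimes\psi),\qquad N=V(I\otimes\langle0|),$$
$$W=I+N+N^\dagger-N^\dagger N-NN^\dagger .$$
Since $N$ is a partial isometry with $N^2=0$, the operator $W$ is unitary. It is an eraser of rank $d$. The seed is prepared by applying $F_{\rm out}$ to one leg of a further pair.

Every query is a fixed polynomial in the three isometries, $\Omega$, and their adjoints. Only $t=O(Q+1)$ legs and quanta occur. We may assume $t\le d$, since otherwise $Q=\Omega(d)$. By Lemmas 8 and 9, Eq. (A1) holds with
$$\eta=O(\sqrt{Q+1}/d).$$

It remains to show that the ideal final vector is zero. Given a matching, start at the reference and move to the $\mathcal V$-leg matched with it. If that leg lies in a cell of $F_{\rm p}$, continue from the $\bar{\mathcal V}$-leg of the same cell. We claim that, between queries, this path ends in a cell of $F_{\rm in}$ for every matching that occurs.

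This is true initially. A nontrivial term of a query to $W^x$ first takes a leg out of a cell of $F_x$. Call it the *active* leg. Two kinds of operation can then change the matching.

* $V^\circ$ creates a pair and stores its $\bar{\mathcal V}$-leg in a new cell together with the active leg. The new $\mathcal V$-leg becomes active. A path ending at the active leg is extended by one cell.
* $(V^\dagger)^\circ$ opens a cell and gives zero unless the cell's $\bar{\mathcal V}$-leg is matched with the active leg. The cell's $\mathcal V$-leg then becomes active. A path ending at the active leg is shortened by one cell.

Paths ending elsewhere are unchanged. Finally, the active leg returns to a cell of the same $F_x$. This proves the claim.

The ideal test gives zero unless the reference is matched with a leg in a cell of $F_{\rm out}$. The claim rules this out. Equation (A1) now reads $2^{-1/2}\le(1+\eta)^{Q+2}-1$, so $(Q+2)^{3/2}=\Omega(d)$. ∎

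### 4. Random samples (Proof of Theorem 5)

Each $H_k$ has norm at most $3$, except with probability exponentially small in $d$.

By unitary invariance, the expectation of $Z\mapsto A_kZA_k^\dagger$ acts on traceless matrices as the scalar
$$\frac{\mathbb E|\mathrm{Tr}\,e^{-iH_k}|^2-1}{d^2-1}.$$
By the semicircle law this tends to $|\int e^{-ix}d\mu_{\rm sc}(x)|^2\approx0.33$. By the matrix Hoeffding inequality [18], an average of $K-1$ independent Hermitian contractions of dimension at most $d^2$ is within $1/4$ of its mean, except with probability $2d^2e^{-\Omega(K)}$.

Apply this to the maps $Z\mapsto\frac12(A_kZA_k^\dagger+A_k^\dagger ZA_k)$. With probability $1-o(1)$, their average over $k\ge2$ is at most $3/4$ on traceless matrices. Including $k=1$ raises this to at most $4/5$. Thus $\gamma\ge1/10$.

For the lower bound we express the samples through the operations above.

*Mixed samples.* In Fock space, $\sqrt d\,H_{ij}=c^\dagger_{ij}+c_{ji}$. Thus $H=\hat H+\hat H^\dagger$, with
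$$\hat H=d^{-1/2}\sum_{i,j}|i\rangle\langle j|\,c_{ij}^\dagger .$$
This operator creates a pair, then stores the new $\bar{\mathcal V}$-leg and the active leg in an untagged cell. Each $H_k$ has its own memory. The storing map is neutral and has norm at most $\sqrt{t+1}$ on $t$ cells. Lemma 9 therefore gives
$$\|H\Phi-\Phi H^\circ\|=O(t/d).$$

Also, $d(\hat H^\dagger\hat H-I)$ is a sum of at most $t$ swaps. So for $t<d$ we have $\|H\|\le3$ and $\|H^\circ\|=O(1)$ on these states.

Replace $e^{\pm iH}$ by its Taylor polynomial of degree $\ell=O(\log d)$. This costs at most $3^{\ell+1}/(\ell+1)!\le1/d$. Passing to $H^\circ$ in the polynomial costs a further $\sum_j j\,O(1)^{j}(t/d)/j!=O(t/d)$. Here $t=O((Q+1)\log d)$, which we may again assume to be below $d$.

*The pure sample.* Write $\phi_1=g/\|g\|$ with $\sqrt d\,g_i=\alpha_i^\dagger+\beta_i$. Up to $O(d^{-1/2})$, the seed is $F_{\rm out}g$. The vector $g$ is a pair $\Omega$ whose $\bar{\mathcal V}$-leg is a single $\alpha$-quantum.

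On states with one $\alpha$-quantum and no $\beta$-quantum,
$$gg^\dagger=\frac1d\sum_{i,j}|i\rangle\langle j|\,\big(\alpha_i^\dagger\alpha_j+\alpha_i^\dagger\beta_j^\dagger+\delta_{ij}\big).$$
The first term is $\Omega\Omega^\dagger$, acting on the active leg and the $\alpha$-quantum. The other two have norms at most $\sqrt{d+1}/d$ and $1/d$. Similarly, $\|g\|^2-1$ has norm $O(d^{-1/2})$ on these states.

So, at a cost $O(d^{-1/2})$, the ideal version of $A_1$ is $I-2\iota\iota^\dagger$. This operator preserves the numbers of quanta and changes no matching.

The sum over $k$ in Eq. (1) is a direct sum, so the errors for different $k$ do not add. Equation (A1) holds with
$$\eta=O\big((Q+1)\log d/d+d^{-1/2}\big).$$
The operator $\hat H^\circ$ and its adjoint extend and shorten paths exactly as before. Hence the ideal final vector is zero. The average fidelity is at least $\frac12-o(1)$, which forces $(Q+2)\eta=\Omega(1)$. Therefore $Q=\Omega(\sqrt{d/\log d})$. ∎

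## Appendix B: Informed emulation

### 1. An exact emulator (Proof of Theorem 6a)

Let $\mathcal O$ act on $\mathcal H\otimes\mathcal Q$, where $\mathcal Q=\mathcal P^{\oplus3}$. Fix a unit vector $e\in\mathcal H$. Let $|I\rangle\rangle=\sum_i|i\rangle|i\rangle\in\mathcal H\otimes\mathcal R$, and put
$$B=|e\rangle\langle e|\otimes I-|I\rangle\rangle\langle\langle I| .$$

*Duality.* We claim that there is $Y\ge0$ on $\mathcal H\otimes\mathcal Q\otimes\mathcal R$ with
$$\mathrm{Tr}_{\mathcal{HQ}}Y\le\Delta I,\qquad\mathrm{Tr}_{\mathcal Q}(\mathcal OY\mathcal O^\dagger-Y)=B. \tag{B1}$$

The positive operators satisfying the inequality form a compact convex set. If none satisfies the equation, there is a Hermitian $X$ on $\mathcal H\otimes\mathcal R$ with
$$\mathrm{Tr}\,XB>\max_Y\mathrm{Tr}\,Y(\mathcal O^\dagger X\mathcal O-X).$$
By semidefinite duality, there is then $\omega>0$ on $\mathcal R$ with
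$$\mathcal O^\dagger X\mathcal O-X\le I\otimes\omega,\qquad \mathrm{Tr}\,XB>\Delta\,\mathrm{Tr}\,\omega .$$

Put $X'=\omega^{-1/2}X\omega^{-1/2}$. The blocks $W$ and $W^\dagger$ of $\mathcal O$ give $\pm(W^\dagger X'W-X')\le I$, so $L(X')\le1$. Let $\xi=(I\otimes\omega^{1/2})|I\rangle\rangle$, whose squared norm is $\mathrm{Tr}\,\omega$. Then
$$\mathrm{Tr}\,XB=\langle e\otimes\xi|\,(X'_{13}-X'_{23})\,|e\otimes\xi\rangle\le\Delta\,\mathrm{Tr}\,\omega ,$$
a contradiction. This proves the claim.

*Approximate erasure.* A purification of $Y$ has the form $(v\otimes I)|I\rangle\rangle$ for a map $v:\mathcal H\to\mathcal H\otimes\mathcal Q\otimes\mathcal Z$ with $\|v\|^2\le\Delta$. Let $\mathcal C=\mathbb C|0\rangle\oplus\mathcal H'$, where $\mathcal H'$ is an ancillary copy of $\mathcal H$. Consider the two maps
$$\psi\mapsto(\psi\otimes|0\rangle)\oplus\mathcal Ov\psi,\qquad\psi\mapsto(e\otimes\psi')\oplus v\psi$$
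into $\mathcal H\otimes(\mathcal C\oplus(\mathcal Q\otimes\mathcal Z))$. By Eq. (B1), their Choi vectors have the same marginal on $\mathcal H\otimes\mathcal R$. Hence a unitary on the ancilla alone takes the first map to the second.

Following [15], take $n=\lceil64\Delta\rceil$ direct summands $\mathcal C$ and one summand $\mathcal Q\otimes\mathcal Z$. In round $j$, query the last summand, and then apply the unitary just found to it and the $j$th copy of $\mathcal C$. The $n$ rounds map
$$n^{-1/2}\big[(\psi\otimes|0\rangle)^{\oplus n}\oplus v\psi\big]\longmapsto n^{-1/2}\big[(e\otimes\psi')^{\oplus n}\oplus v\psi\big].$$

Now omit the last summand from the initial state, so that the ancilla starts in a fixed state. The circuit implements an isometry $V$ with
$$\|V-V_0\|\le2\sqrt{\Delta/n}\le\tfrac14,\qquad V_0\psi=e\otimes u\otimes\psi',$$
where $u$ is the uniform superposition of the $n$ summands.

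*Removing the error.* For $Z$ on $\mathcal H$, let $Z'$ act as $Z$ on $u\otimes\mathcal H'$ and as zero on the rest of the ancilla. Define $\Theta(Z)=V^\dagger Z'V$. Since $V_0^\dagger Z'V_0=Z$, we have $\|\Theta-{\rm id}\|_{\rm cb}\le\frac12$ in the completely bounded norm. So $\Theta$ is invertible, with $\|\Theta^{-1}\|_{\rm cb}\le2$.

Let $S$ now denote the swap of $\mathcal H$ with a $d$-dimensional memory. Then
$$M=\tfrac12(\Theta^{-1}\otimes{\rm id})(S)$$
is a known contraction. Run the erasing circuit, apply a unitary dilation of $M'$ to the ancilla and the memory, and run the circuit backward. The block of this unitary in which the ancillas begin and end in their initial state is exactly $(\Theta\otimes{\rm id})(M)=S/2$.

One round of oblivious amplitude amplification [12] uses this unitary or its inverse three times. It implements $S$ exactly, up to a sign, with $6n$ queries.

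The circuit touches the system only through queries. Let $F:\mathbb C^d\to\mathcal H_{\rm in}$ be the unknown isometry that carries the emulator's model of $W$ to $W^{\rm in}$. With input queries, the circuit moves $F^\dagger\psi$ into the memory. Run again with output queries on the seed, it produces $UFF^\dagger\psi=U\psi$. ∎

### 2. The matching lower bound (Proof of Theorem 6b)

Restrict to unitaries $U$ of $\mathcal H$. We may assume that the output lies in $\mathcal H$, by appending a channel that fixes all states on $\mathcal H$.

First let the seed be maximally mixed. The purified emulator is an isometry $\mathsf A_U$ that depends on $U$ through at most $Q$ factors $U\mathcal OU^\dagger$. Define
$$\mathcal E(Z)=\int dU\ \mathsf A_U^\dagger\,(UZU^\dagger\otimes I)\,\mathsf A_U .$$
The error bound implies $\|\mathcal E-{\rm id}\|_{\rm cb}\le2\epsilon$.

The integral is unchanged when $U$ is replaced by $Ue^{i\theta h}$, for Hermitian $h$. Differentiating at $\theta=0$ expresses $\mathcal E([Z,h])$ as an average of sums of at most $2Q$ terms. Each term has one of the forms
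$$c_1Zc_2[h,\mathcal O]c_3,\qquad c_1[h,\mathcal O^\dagger]c_2Zc_3 ,$$
with contractions $c_i$ independent of $Z$ and $h$.

This identity is bilinear in $(Z,h)$. It therefore remains true when $Z$ is replaced by the swap $S_{12}$ and $h$ by $X_{13}$, where factors 2 and 3 are new and distinct. Since $\|[S_{12},X_{13}]\|={\rm osc}(X)$, we obtain
$$(1-2\epsilon)\,{\rm osc}(X)\le2Q\,L(X).$$

If the seed is $UP_1U^\dagger$ with $A_1=I-2P_1$, we must differentiate it too. We have
$$[h,P_1]=[h,P_1]P_1+P_1[h,P_1],\qquad [h,P_1]=-\tfrac12[h,A_1].$$
So the seed contributes two more terms of the above forms, each bounded by $L(X)/2$. In both cases $(1-2\epsilon)\Delta\le2Q+1$. ∎

### 3. Bounds on the diameter (Proof of Proposition 7)

Let $L(X)\le1$. For any $x$ on $\mathcal R$ we have ${\rm osc}(X)\le2\|X-I\otimes x\|$.

*Item 1.* For an eraser, $V^\dagger XV$ has the form $I\otimes x$. Also $\|V^\dagger XV-X\|\le L(X)\le1$.

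*Item 2.* Subtract $I\otimes\mathrm{Tr}_{\mathcal H}X/d$ from $X$, and let $\ell=\lceil\gamma^{-1}\ln2d\rceil$. Then
$$\|\mathcal D^\ell X\|\le(1-\gamma)^\ell\|X\|_2\le\|X\|/2 .$$
On the other hand, $\|\mathcal D^\ell X-X\|\le\ell\,\|\mathcal DX-X\|\le\ell/2$. Hence $\|X\|\le\ell$.

*Item 3.* For the lower bound, let $X_0$ be the projector on a maximally entangled state. Then $L(X_0)=2\sqrt{d-1}/d$ and ${\rm osc}(X_0)=\sqrt{d^2-1}/d$. Their ratio is $\frac12\sqrt{d+1}$.

For the upper bound we use a moment argument of the kind found in [19]. Subtract $I\otimes\langle\phi_1|X|\phi_1\rangle$ from $X$, and put $Z=P_\perp XP_\perp$. The bound on $[A_1,X]$ gives $\|X-Z\|\le\frac12$, so $L(Z)\le2$.

By the definition of $\lambda_\perp$, followed by the Leibniz rule and Hölder's inequality,
$$2(1-\lambda_\perp)\,\mathrm{Tr}\,Z^{2p}\le\frac1{K-1}\sum_{k\ge2}\|[A_k,Z^p]\|_2^2\le4p^2\,\mathrm{Tr}\,Z^{2p-2}.$$
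In dimension $d^2$ we have $\mathrm{Tr}\,Z^{2p-2}\le d^{2/p}(\mathrm{Tr}\,Z^{2p})^{1-1/p}$. Taking $p=\lceil\ln d\rceil$ gives
$$\|Z\|\le\frac{\sqrt2\,e\,p}{\sqrt{1-\lambda_\perp}} .$$
Since ${\rm osc}(X)\le2\|Z\|+1$, the claim follows. ∎
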